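# A short proof that statistical supports are near optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supports observed on a sample of a data stream differ from the true ones. Laur, Nock, Symphor and Poncelet compensate for this with a margin, and use Stirling's formula to show that their margin is optimal up to a constant factor. We prove this theorem from the symmetry of a fair coin and Jensen's inequality, without binomial coefficients or rounding. The proof builds a hard stream for every sample size $m$ and every risk $\delta\le 1/4$. It also raises the constant from about $1/2$ to any number below $1$, provided $\ln(1/\delta)$ is large and $\ln(1/\delta)/m$ is small.

*Keywords:* Data streams; Frequent patterns; Concentration inequalities; Lower bounds

## 1. Introduction

Click logs, network traces and sales records are often produced faster than they can be stored. Their frequent patterns must then be inferred from a sample, and a pattern whose support is close to the user's threshold may be misclassified. Laur, Nock, Symphor and Poncelet [1] address this by shifting the threshold by a margin obtained from Hoeffding's inequality [2]. They call the shifted threshold a *statistical support*.

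Their main theorem [1, Theorem 3, with its counterpart Theorem 4] says that this margin cannot be reduced by more than a constant factor. Its proof isolates one binomial term, applies Stirling's bounds to three factorials, estimates a Kullback–Leibler divergence, and absorbs the remaining factors through conditions on the sample size and the risk. We replace these steps by one line, Eq. (3) below. The idea is to choose the true support so that the bad event reads "the pattern occurs in at most half of the sample". This event can be handled by symmetry.

Section 2 describes what has to be proved. Section 3 gives the proof, which consists of Lemma 1 and Theorem 1, and then some consequences. Section 4 compares it with earlier arguments, and Section 5 concludes. An Appendix proves a complement on which the main proof does not depend.

## 2. Problem statement

A miner working on a sample can err in two ways: it can miss a frequent pattern, or report an infrequent one. Lowering the threshold protects against the first error, and raising it protects against the second. To prove near optimality, one exhibits a stream on which an observed support deviates by more than $c$ times the margin, with probability at least the allowed risk $\delta$.

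The theorems of [1] only assert that this happens for some sample size $m$, some $\delta$ and some $c$. Their proof gives more: it treats large $m$ (in particular $m\ge 4\pi^2$) and $\delta\le 1/m^2$, with $c$ close to $1/2$. We therefore do not settle for a single example, and ask for a proof such that:

(a) the sample size is arbitrary, even when the risk is fixed, say at $5\%$;

(b) the constant reaches $1/2$ on the range above, and approaches $1$ when both the risk and the margin are small.

## 3. Our approach

We use the model of [1]. A domain $X$ of patterns carries a distribution $\mathscr D$, and the sample $S$ consists of $m$ independent draws from $\mathscr D$. All our patterns are itemsets, which can also be read as sequential patterns of length one.

**Definition 1.** The *true support* $\rho_X(T)$ of $T\in X$ is the probability that a draw contains $T$. Its *observed support* $\rho_S(T)$ is the fraction of the $m$ draws that contain $T$. Given a threshold $\theta$ and a set $S^*$ of candidate patterns that includes the elements of $S$, let
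$$X^*_\theta=\{T\in S^*:\rho_X(T)\ge\theta\}.$$

Our constructions always take $S^*=X$, so that $X^*_\theta$ does not depend on the sample.

### 3.1. $(\theta,\varepsilon)$-covers

**Definition 2** ([1]). Let $0\le\varepsilon\le1$. The set $S^*$ is a *sup-$(\theta,\varepsilon)$-cover* if $\rho_S(T)\ge\rho_X(T)-\varepsilon$ for all $T\in X^*_\theta$. It is an *inf-$(\theta,\varepsilon)$-cover* if $\rho_S(T)\le\rho_X(T)+\varepsilon$ for all $T\in S^*\setminus X^*_\theta$.

Let $N$ be the number of patterns concerned: $|X^*_\theta|$ for sup-covers, and $|S^*\setminus X^*_\theta|$ for inf-covers. Put
$$L=\ln\frac N\delta,\qquad \varepsilon_0=\sqrt{\frac{L}{2m}}. \tag{1}$$
The margin of [1] is $\varepsilon_0$. By Hoeffding's inequality, a fixed pattern deviates by $\varepsilon$ or more in a given direction with probability at most $e^{-2m\varepsilon^2}$. Hence each cover holds at $\varepsilon=\varepsilon_0$ with probability at least $1-\delta$. We use this fact only for comparison. Theorems 3 and 4 of [1] are the following converse.

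> **(NO)** There exist $X,\mathscr D,m,\theta,\delta$ and a constant $0<c<1$ such that, with probability at least $\delta$, $S^*$ fails to be a sup-$(\theta,\varepsilon)$-cover for every $\varepsilon\le c\,\varepsilon_0$. The same holds for inf-covers.

When $\delta\le1/4$, we have $L>1$, and we shall obtain failure for every $\varepsilon$ below
$$\gamma=\frac12\tanh\!\left(2\varepsilon_0\Big(1-\frac1{\sqrt L}\Big)\right). \tag{2}$$

### 3.2. Bounding the tail

The following lemma is the only probabilistic estimate that we need.

**Lemma 1.** *Let $m\ge1$ and $\lambda\ge0$. If a pattern $T$ has true support $\frac12+\frac12\tanh\lambda$, then*
$$\Pr[\rho_S(T)\le 1/2]\ \ge\ \tfrac12\exp\!\big(-\lambda\sqrt m-m\lambda^2/2\big).$$

**Proof.** Write $x_i=1$ if the $i$th draw contains $T$, and $x_i=-1$ otherwise. Let $Z=x_1+\dots+x_m$. The values $\pm1$ have probabilities $e^{\pm\lambda}/(2\cosh\lambda)$, so a word $x\in\{-1,1\}^m$ has probability $2^{-m}e^{\lambda Z}/\cosh^m\lambda$. With $\mathbf E$ denoting the *uniform* average over words,
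$$\Pr[\rho_S(T)\le 1/2]=\frac{\mathbf E\big[e^{\lambda Z}\mathbf 1_{Z\le0}\big]}{\cosh^m\lambda}\ \ge\ \frac{\mathbf E\,e^{-\lambda|Z|}}{2\cosh^m\lambda}\ \ge\ \frac{e^{-\lambda\sqrt m}}{2\,e^{m\lambda^2/2}}. \tag{3}$$
The first inequality is the symmetry $x\mapsto-x$. For the numerator in the second, use Jensen's inequality and $\mathbf E|Z|\le(\mathbf EZ^2)^{1/2}=\sqrt m$. For the denominator, use $\cosh\lambda\le e^{\lambda^2/2}$, which holds term by term in the power series. □

### 3.3. Near optimality of $(\theta,\varepsilon)$-covers

We apply the lemma on the two-point domain used in [1]. The same event defeats both kinds of cover.

**Theorem 1.** *Let $m\ge1$ and $0<\delta\le1/4$, and define $\gamma$ by (1) and (2) with $N=1$. There exist $X,\mathscr D,\theta$ with $|X^*_\theta|=|S^*\setminus X^*_\theta|=1$ such that, with probability at least $\delta$, $S^*$ is neither a sup- nor an inf-$(\theta,\varepsilon)$-cover for any $\varepsilon<\gamma$.*

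**Proof.** Let $\theta=\frac12+\gamma$, and let $X=\{\{a\},\{b\}\}$, with respective weights $\theta$ and $1-\theta$. Only $\{a\}$ is $\theta$-frequent. If $\rho_S(\{a\})\le1/2$, then the support of $\{a\}$ is underestimated by at least $\gamma$, and that of $\{b\}$ is overestimated by at least $\gamma$. Both covers then fail for all $\varepsilon<\gamma$.

Put $s=\sqrt{2L}-\sqrt2>0$ and $\lambda=s/\sqrt m$, so that $\gamma=\frac12\tanh\lambda$. Since $L=(s+\sqrt2)^2/2\ge s^2/2+s+1$, Lemma 1 shows that this event has probability at least
$$\tfrac12e^{-s-s^2/2}\ \ge\ \tfrac e2\,e^{-L}. \tag{4}$$
The right-hand side exceeds $e^{-L}=\delta$. □

This proves (NO), with any $c<\gamma/\varepsilon_0$, and meets requirement (a). Requirement (b) is a matter of reading off the constant.

**Corollary 1.** *Both parts of* (NO) *hold with $N=1$, for every pair $(m,\delta)$ in the following ranges:*

(i) *with any given $c<1$, when $\delta$ and $\varepsilon_0$ are below positive bounds that depend only on $c$;*

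(ii) *with $c=1/2$, when $\delta\le1/1600$ and $\varepsilon_0\le1$.*

**Proof.** By (2), $\gamma/\varepsilon_0\to1$ as $L\to\infty$ and $\varepsilon_0\to0$. This gives (i).

In (ii), we have $1-1/\sqrt L>0.6$. If $\varepsilon_0\le0.6$, the concavity of $\tanh$ gives $\gamma/\varepsilon_0\ge\tanh(0.72)/1.2>1/2$. If $\varepsilon_0>0.6$, no estimate is needed. Use the same domain with $\theta=1-\delta^{1/m}=1-e^{-2\varepsilon_0^2}>1/2$. With probability exactly $\delta$, the pattern $\{a\}$ is never drawn, and both deviations equal $\theta>\varepsilon_0/2$. □

Part (i) is best possible, as Hoeffding's inequality excludes every $c>1$. Part (ii) contains the range $m\ge4\pi^2$, $\delta\le1/m^2$ of [1], whenever the margin $\varepsilon_0$ is admissible in Definition 2.

The last case of the proof shows that (NO), read literally, has a degenerate witness: $\theta=3/4$, $\delta=4^{-m}$ and $c=0.9$. Its margin is $\sqrt{\ln2}$ for every $m$, so it says nothing about small margins. These are the subject of Theorem 1.

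### 3.4. Discussion

The proof of the main theorem is now complete, and we turn to three complements. First, the proof in [1] has $N=1$, so it does not test the term $\ln N$ in the margin. For sup-covers, independent copies of our example do so.

**Theorem 2.** *Let $m,N\ge1$ and $0<\delta\le1/4$, and define $\gamma$ by (1) and (2). There exist $X,\mathscr D,\theta$ with $|X^*_\theta|=N$ such that, with probability at least $\delta$, $S^*$ is not a sup-$(\theta,\varepsilon)$-cover for any $\varepsilon<\gamma$.*

**Proof.** Let $\theta=\frac12+\gamma$. A draw contains each of the items $1,\dots,N$ independently with probability $\theta$, and an empty draw is replaced by $\{0\}$. Let $X$ be the set of possible draws. Itemsets with two or more items have support at most $\theta^2<\theta$, and $\{0\}$ has support $(1-\theta)^N<\theta$. Hence $X^*_\theta=\{\{1\},\dots,\{N\}\}$.

The $N$ events $\rho_S(\{i\})\le1/2$ are independent, and each defeats the cover for all $\varepsilon<\gamma$. By the computation (4), their common probability $p$ satisfies $Np\ge e\delta/2\ge4\delta/3$. At least one of them occurs with probability
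$$1-(1-p)^N\ \ge\ 1-\frac1{1+Np}\ \ge\ \frac{4\delta}{3+4\delta}\ \ge\ \delta.\qquad\square$$

Second, covers only concern miners that compare observed supports with a threshold. For a single pattern, Eq. (3) applies to every miner.

**Theorem 3.** *Take $m,\delta,\gamma,\theta$ and $X$ as in Theorem 1 and its proof. Suppose that a possibly randomized rule, which sees only $S$, reports $\{a\}$ with probability at least $1-\delta$ when its true support is $\theta$. Then it reports $\{a\}$ with probability greater than $\delta$ when its true support is $\theta-2\gamma$.*

**Proof.** The two streams give a word the probabilities $2^{-m}e^{\pm\lambda Z}/\cosh^m\lambda$. Whatever the rule does on that word, the word contributes at least the smaller of these two numbers to the sum of the two error probabilities. This sum is thus at least $\mathbf Ee^{-\lambda|Z|}/\cosh^m\lambda$, which is at least $e\delta>2\delta$ by (3) and (4). □

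For comparison, the rule $\rho_S\ge\theta-\varepsilon_0$ of [1] separates supports at least $\theta$ from supports at most $\theta-2\varepsilon_0$, with both risks at most $\delta$. In the limit of Corollary 1(i), the gaps $2\gamma$ and $2\varepsilon_0$ are equivalent.

Third, our $\theta$ depends on $m$ and $\delta$, as (NO) permits, whereas the computation in [1] keeps $\theta$ free until its last line. A prescribed $\theta$ can also be treated without factorials, at the price of the optimal constant.

**Theorem 4.** *Let $m\ge1$ and $0<\varepsilon<\theta<1$. If $T$ has true support $\theta$, then*
$$\Pr[\rho_S(T)<\theta-\varepsilon]\ \ge\ \frac14\exp\!\left(-\frac{(\varepsilon\sqrt m+1/2)^2}{\theta(1-\theta)}\right).$$

The proof is in the Appendix. To compare with [1], fix $\theta\in(1/2,1)$ and $N=1$, and take the constant $c=\sqrt{\theta(1-\theta)}$ obtained there. If $\varepsilon=c\,\varepsilon_0<\theta$, the bound equals $\frac14\exp\big(-(\sqrt{L/2}+1/(2c))^2\big)$. This exceeds $\delta=e^{-L}$ once $\delta$ is below a bound that depends on $\theta$ but not on $m$.

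## 4. Related works

Sampling guarantees for frequent itemsets go back to Toivonen [3], and were refined through the VC dimension by Riondato and Upfal [4]. Liberty et al. [5] prove lower bounds on the space used by itemset sketches. The question in [1] is different, since it concerns the deviation of a sample of given size. It reduces to a lower bound on a binomial tail.

Sharper tail bounds than Lemma 1 are known, with longer proofs. Slud [6] compares the binomial tail with a Gaussian one. Telgarsky [7] studies the same majority event as we do, through a series expansion and Stirling's formula. Orabona and Pál [8] obtain the optimal leading constant for maxima of random walks by combining an inequality of McKay, Stirling's formula and a bound on the Mills ratio. The independence step in Theorem 2 is standard and appears in [8]. So does the use of symmetry with $\mathbf E|Z|\le\sqrt m$, although not to bound a tail.

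The short arguments known to us give up either (a) or (b).

- The method of types [9, Chapter 11] bounds one binomial term without Stirling's formula. This suffices for very small risks, but it loses a factor $m+1$, and so gives nothing when $\delta>1/(m+1)$.
- Kuszmaul [10, Section 3.3] cuts the sample into blocks and applies a separate anti-concentration estimate to each. The resulting bound for fair coins, $\Pr[Z\ge k\sqrt m/4]\ge4^{-k^2}$, corresponds to $c\approx0.15$, which is below the constant of [1].
- Le Cam's two-point method [11, Chapter 2] applies the Cauchy–Schwarz inequality to the Bhattacharyya coefficient. In the setting of Lemma 1, it gives $\frac14\cosh^{-2m}\lambda$. It is about as short as our argument, but it doubles the exponent, and so stops at $c=1/\sqrt2$. The reduction in Theorem 3 is taken from this method.

The closest argument is Cramér's change of measure [12], in the form used for hypothesis testing by Shannon, Gallager and Berlekamp [13]; see also [14] for a version based on Fano's inequality. The equality in (3) is such a change of measure, and applying Jensen's inequality to a likelihood ratio is also classical. The usual proof goes on to choose a window around the new mean, and to bound its mass by Chebyshev's inequality or a limit theorem. In (3), symmetry makes the window unnecessary. We claim no novelty for these tools, nor for the asymptotic sharpness of Hoeffding's exponent. Our contribution is their arrangement into the proof above.

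## 5. Conclusion

The near optimality of statistical supports follows from three elementary facts: a fair random walk is symmetric, its variance is $m$, and the exponential is convex. Together with $\cosh\lambda\le e^{\lambda^2/2}$, they give the theorem of [1] for every sample size and every risk $\delta\le1/4$. The constant tends to $1$ as the risk and the margin tend to $0$.

These are worst-case results, and smaller margins remain possible for rare or strongly correlated patterns. We have also proved the dependence on the number of patterns only for sup-covers. For inf-covers, the sampled transactions may themselves be infrequent candidates, so a construction with a prescribed $N>1$ has to control their number as well.

## Appendix A

Here is the proof of Theorem 4. Let $P_q$ be the law of $m$ independent bits of mean $q$, and let $B$ be their sum. Put $k=m(\theta-\varepsilon)\in(0,m)$ and $A=\{B<k\}$. We have to bound $P_\theta(A)$ from below.

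The function $q\mapsto P_q(A)$ is continuous, with value $1$ at $q=0$ and value $0$ at $q=1$. Choose $q$ with $P_q(A)=1/2$. Then $k$ is a median of $B$ under $P_q$, so it minimizes $t\mapsto\mathbf E_q|B-t|$. The classical comparison of mean and median [15] gives
$$|mq-k|\le\mathbf E_q|B-k|\le\mathbf E_q|B-mq|\le\sqrt{mq(1-q)}\le\sqrt m/2 .$$
Thus $\sqrt m\,|\theta-q|\le\varepsilon\sqrt m+1/2$. By the Cauchy–Schwarz inequality, as in the usual $\chi^2$ method [11],
$$\frac14=P_q(A)^2\le P_\theta(A)\sum_{x\in\{0,1\}^m}\frac{P_q(x)^2}{P_\theta(x)}=P_\theta(A)\left(1+\frac{(\theta-q)^2}{\theta(1-\theta)}\right)^{m}.$$
The inequality $1+u\le e^u$ completes the proof. □
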